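# Proximal gradient convergence without the Kurdyka–Łojasiewicz property: a characterization of the regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing the sum of a smooth convex loss and a non-convex regularizer. For the $\ell_0$ regularizer, bounded proximal gradient sequences are known to converge for every such loss, without the Kurdyka–Łojasiewicz property. We determine all lower semicontinuous regularizers for which this is true, allowing some variables to be unpenalized. They are exactly those whose proximal maps are locally nonexpansive at each point of their graphs. In that case the limit is automatically a local minimizer, and safeguarded extrapolation preserves convergence. For every other regularizer we construct a coercive smooth convex loss with a bounded, non-convergent proximal gradient sequence. In particular, convergence can fail for singular value hard thresholding and for the $\ell_p$ penalty, $0<p<1$. For MCP and SCAD we find the exact threshold on the Lipschitz constant.

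## 1. Introduction

Many tasks in signal processing, imaging and statistics recover a structured unknown from noisy data by solving
$$\min_{z=(x,y)\in\mathbb R^n\times\mathbb R^m} H(z):=f(z)+g(x).\tag{1.1}$$
The loss $f$ is convex and has an $L$-Lipschitz gradient. The regularizer $g$ promotes sparsity or low rank, and is often non-convex. The vector $y$, which may be absent, collects unpenalized variables such as the intercept in logistic regression.

The basic method for (1.1) is the proximal gradient (PG) method
$$z^{k+1}\in\arg\min_z\ g(x)+\langle\nabla f(z^k),z-z^k\rangle+\frac{L+\mu}{2}\|z-z^k\|^2,\qquad\mu>0.$$
For $g=\lambda\|\cdot\|_0$ it is proximal iterative hard thresholding (PIHT).

For non-convex $g$, convergence of the whole sequence is usually derived from the Kurdyka–Łojasiewicz (KL) property of $H$. This is so both for PG [4] and for its extrapolated versions [5, 9]. The KL property is an additional hypothesis, since even smooth convex functions can lack it [7]. For the $\ell_0$ regularizer with a box constraint it is not needed. Lu [12] showed this for PIHT. Zhang and Zhang [17] showed it for an extrapolated PIHT with a constant weight, whose iterates converge to a local minimizer for every smooth convex loss.

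These results raise the question of which regularizers behave like $\ell_0$. We answer it without assuming separability, continuity or semi-algebraicity. Our main result, Theorem 2.11, shows that the following are equivalent:

- bounded PG sequences converge for every smooth convex loss;
- bounded sequences of the extrapolated method converge to local minimizers for every such loss;
- the proximal maps of $g$, although they may jump, are locally nonexpansive at each point of their graphs.

The proof in [17] rests on the fact that hard thresholding acts as a convex projection once the support is fixed. Our theorem says that a local nonexpansiveness of this kind is the only way to obtain convergence for all losses. The main work is the proof of necessity.

Section 2 contains the algorithm, the convergence analysis, the construction of divergent sequences and the characterization. Section 3 compares them with earlier work. Section 4 treats sparse and low-rank models.

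## 2. Algorithm and its convergence

### 2.1 Preliminaries

Throughout, $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, and $g(x)\ge-c(1+\|x\|)$ for some constant $c$. We use the following notation.

- $\delta_B$ is the indicator function of a set $B$, and $a_+=\max\{a,0\}$.
- For $s>0$, the proximal map is $P_s(u)=\arg\min_x g(x)+\frac1{2s}\|x-u\|^2$. Its values are nonempty.
- $\Gamma_s=\{(x,v):x\in P_s(x+sv)\}$. Thus $(x,v)\in\Gamma_s$ if and only if
$$g(x')\ge g(x)+\langle v,x'-x\rangle-\tfrac1{2s}\|x'-x\|^2\quad\text{for all }x'.\tag{2.1}$$
Hence $\Gamma_s$ is closed, and $\Gamma_s\subseteq\Gamma_{s'}$ for $s'\le s$.

**Definition 2.1.** The function $g$ has *property (N)* if, for every $s>0$, each point $(\bar u,\bar x)$ of the graph of $P_s$ has a neighborhood in which all points $(u,x)$ of the graph satisfy
$$\|x-\bar x\|\le\|u-\bar u\|.$$

The neighborhood restricts both $u$ and $x$, so jumps of $P_s$ are allowed.

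**Definition 2.2.** For $(\bar x,\bar v)\in\Gamma_s$, let $\kappa_s(\bar x,\bar v)\in[0,+\infty]$ be the infimum of all $\kappa\ge0$ such that
$$\langle v-\bar v,x-\bar x\rangle\ge-\kappa\|v-\bar v\|^2\tag{2.2}$$
for all $(x,v)\in\Gamma_s$ in some neighborhood of $(\bar x,\bar v)$.

To *normalize at* $(\bar x,\bar v)\in\Gamma_s$, with scale $\sigma>0$, is to replace $g$ by
$$\tilde g(x)=s\sigma^{-2}\big[g(\bar x+\sigma x)-g(\bar x)-\sigma\langle\bar v,x\rangle\big].\tag{2.3}$$
By (2.1), $(x,v)\in\tilde\Gamma_{s'}$ if and only if $(\bar x+\sigma x,\bar v+\sigma v/s)\in\Gamma_{ss'}$. In particular $\tilde\kappa_{s'}(0,0)=\kappa_{ss'}(\bar x,\bar v)/s$, and the step $s$ becomes $1$.

**Lemma 2.3** (see [6]).

1. If $f$ is convex and $\nabla f$ is $L$-Lipschitz, then for all $z,z'$,
$$f(z')\le f(z)+\langle\nabla f(z),z'-z\rangle+\tfrac L2\|z'-z\|^2,$$
$$\langle\nabla f(z')-\nabla f(z),z'-z\rangle\ge\tfrac1L\|\nabla f(z')-\nabla f(z)\|^2.$$
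2. If $h$ is proper, closed and convex, its Moreau envelope $f(z)=\min_w h(w)+\frac L2\|z-w\|^2$ is convex with $L$-Lipschitz gradient. Moreover, $\nabla f(z)=p$ if and only if $p\in\partial h(z-p/L)$.

**Lemma 2.4.**

1. Property (N) holds if and only if $\kappa_s=0$ on $\Gamma_s$ for every $s>0$.
2. If (N) holds and $(\bar x,\bar v)\in\Gamma_s$, then $\bar x$ is a local minimizer of $g-\langle\bar v,\cdot\rangle$.
3. If $(\bar x,\bar v)\in\Gamma_{3s}$ and $\bar u=\bar x+s\bar v$, then $\|x-\bar x\|\le3\|u-\bar u\|$ whenever $x\in P_s(u)$.

*Proof.* 1. With $u=x+sv$, the inequality of Definition 2.1 is (2.2) with $\kappa=s/2$. So $\kappa_s=0$ implies it. Conversely, (N) gives $\kappa_s\le\kappa_{s'}\le s'/2$ for all $s'\le s$.

2. Normalize, so that $g(0)=0$ and $g\ge-\frac12\|\cdot\|^2$. Suppose that $g(x')<0$ at points with arbitrarily small norm $r=\|x'\|$. Let
$$\psi(x)=2(\|x\|-r)_+^2+\tfrac\epsilon2\|x\|^2,$$
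where $\epsilon\in(0,1]$ is so small that $g(x')+\psi(x')<0$. The function $\psi$ is convex with $5$-Lipschitz gradient.

Since $g+\psi\ge0$ for $\|x\|\ge2r$, this sum has a global minimizer $x_r$ with $0<\|x_r\|<2r$. Put $v_r=-\nabla\psi(x_r)\neq0$. Lemma 2.3(1) gives $(x_r,v_r)\in\Gamma_{1/5}$ and $\langle v_r,x_r\rangle\le-\frac15\|v_r\|^2$. Letting $r\to0$, we get $\kappa_{1/5}(0,0)\ge1/5$, which contradicts part 1.

3. After normalizing with step $s$, we have $g(0)=0$ and $g\ge-\frac16\|\cdot\|^2$. The inequality $g(x)+\frac12\|x-u\|^2\le\frac12\|u\|^2$ then gives $\frac13\|x\|^2\le\langle x,u\rangle$. ∎

### 2.2 Model and algorithm

We study (1.1) under the following assumption on the loss.

**Assumption A.** The function $f:\mathbb R^{n+m}\to\mathbb R$ is convex, and $\nabla f$ is $L$-Lipschitz.

---

**Algorithm 1**

Choose $\mu>0$, $\omega\in[0,1)$ and $z^{-1}=z^0$ with $H(z^0)<\infty$. Set $s=1/(L+\mu)$.

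**for** $k=0,1,2,\dots$

Choose any $\omega_k\in[0,\omega]$ such that $\hat z^{k+1}=z^k+\omega_k(z^k-z^{k-1})$ satisfies $H(\hat z^{k+1})\le H(z^k)$. Compute
$$x^{k+1}\in P_s\big(\hat x^{k+1}-s\nabla_xf(\hat z^{k+1})\big),\qquad y^{k+1}=\hat y^{k+1}-s\nabla_yf(\hat z^{k+1}).$$

**end(for)**

---

We call $z=(x,y)$ a *fixed point* if $\nabla_yf(z)=0$ and $(x,-\nabla_xf(z))\in\Gamma_s$.

**Remark 1.** The choice $\omega_k=0$ is always allowed and gives PG. The acceptance test is that of [5]. Stricter tests are covered as well. In particular, the method of [17], which tests a gradient, is an instance of Algorithm 1 once its support has stopped changing.

### 2.3 Convergence analysis

Write $d^k=\hat z^{k+1}-z^{k+1}$. The update says that
$$d^k/s-\nabla f(\hat z^{k+1})=(v^{k+1},0),\qquad(x^{k+1},v^{k+1})\in\Gamma_s.\tag{2.4}$$

**Lemma 2.5.** Let $\{z^k\}$ be a bounded sequence generated by Algorithm 1. Then

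1. $\sum_k\|d^k\|^2<\infty$ and $\sum_k\|z^{k+1}-z^k\|^2<\infty$;
2. every cluster point is a fixed point.

*Proof.* 1. Lemma 2.3(1) and the definition of $P_s$ give
$$H(z^{k+1})+\tfrac\mu2\|d^k\|^2\le H(\hat z^{k+1})\le H(z^k).$$
As $H$ is bounded below on bounded sets, the first series converges. So does the second, because $\|z^{k+1}-z^k\|\le\omega\|z^k-z^{k-1}\|+\|d^k\|$.

2. Pass to the limit in (2.4), using that $\Gamma_s$ is closed. ∎

**Theorem 2.6.** Let $z^*$ be a cluster point of a bounded sequence generated by Algorithm 1, and let $v^*=-\nabla_xf(z^*)$. If $L\kappa_s(x^*,v^*)<1$, then $z^k\to z^*$.

*Proof.* Fix $\kappa$ with $\kappa_s(x^*,v^*)<\kappa<1/L$. Put $D_k=\|z^k-z^*\|^2$ and $e^k=\nabla f(\hat z^{k+1})-\nabla f(z^*)$. Then $(v^{k+1}-v^*,0)=d^k/s-e^k$.

By Lemma 2.5 there are $k_0$ and $\delta>0$ such that (2.2) applies to $(x^{k+1},v^{k+1})$ whenever $k\ge k_0$ and $D_k\le\delta$. For such $k$,
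$$\langle d^k/s-e^k,z^{k+1}-z^*\rangle\ge-\kappa\|d^k/s-e^k\|^2.$$
Lemma 2.3(1) gives
$$\langle e^k,z^{k+1}-z^*\rangle\ge\|e^k\|^2/L-\langle e^k,d^k\rangle.$$
Add these inequalities. The coefficient $1/L-\kappa$ of $\|e^k\|^2$ is positive, so Young's inequality yields $2\langle d^k,z^{k+1}-z^*\rangle\ge-c\|d^k\|^2$ for a constant $c\ge0$. Hence
$$D_{k+1}\le\|\hat z^{k+1}-z^*\|^2+c\|d^k\|^2\le D_k+\omega_k(D_k-D_{k-1})+\epsilon_k,$$
where $\epsilon_k=2\|z^k-z^{k-1}\|^2+c\|d^k\|^2$ is summable. Therefore
$$(D_{k+1}-D_k)_+\le\omega(D_k-D_{k-1})_++\epsilon_k.$$

Set
$$R_K=D_K+\frac1{1-\omega}\Big(|D_K-D_{K-1}|+\sum_{k\ge K}\epsilon_k\Big).$$
If $K\ge k_0$ and $R_K\le\delta$, induction and summation of the last recursion show that $D_k\le R_K$ for all $k\ge K$. Since $z^*$ is a cluster point, $\liminf_KR_K=0$. Thus $D_k\to0$. ∎

### 2.4 Construction of divergent sequences

We now prove a converse. The case of two unpenalized variables is $\Phi(y)=y$ in the statement below. Other choices of $\Phi$ will allow us to penalize these variables in Section 4.

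**Theorem 2.7.** Let $s,L>0$ with $sL<1$. Let $(\bar x,\bar v)\in\Gamma_s$ and $\bar u=\bar x+s\bar v$. Suppose that

- (i) $L\kappa_s(\bar x,\bar v)>1$;
- (ii) for some $C<1/(1-sL)$, we have $\|x-\bar x\|\le C\|u-\bar u\|$ for all $u$ near $\bar u$ and all $x\in P_s(u)$.

Let $J$ be a compact interval of positive length, and let $\Phi\in C^1(\mathbb R)$ satisfy $sL\le\Phi'\le1$. Then there exist a convex $f:\mathbb R^{n+2}\to\mathbb R$, with $L$-Lipschitz gradient and quadratic growth at infinity, and points $z^k=(x^k,y^k,t^k)\in\mathbb R^n\times J\times J$ such that
$$x^{k+1}\in P_s\big(x^k-s\nabla_xf(z^k)\big),$$
$$\Phi(y^{k+1})=\Phi(y^k)-s\,\partial_yf(z^k),\qquad\Phi(t^{k+1})=\Phi(t^k)-s\,\partial_tf(z^k),$$
$x^k\to\bar x$, and $\{y^k\}$ has no limit. The arguments of $P_s$ can be kept in any prescribed neighborhood of $\bar u$.

The construction proceeds in stages. Condition (i) lets a convex loss hold $x$ at rest near $\bar x$ while $y$ slowly crosses $J$. We tune the loss so that an arbitrarily small change destroys this rest point. The arrival of $y$ makes that change, and $x$ falls toward $\bar x$. The variable $t$ then provides enough slack to move $x$ to a new rest point, much closer to $\bar x$, from which $y$ crosses back.

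**Normalization.** Apply (2.3) with $\sigma$ equal to the length of $J=[j_0,j_0+\sigma]$, and replace $\Phi(y)$ by $\Phi(j_0+\sigma y)/\sigma$. A loss $\tilde f$ for the normalized problem gives a loss for the original one through
$$f(\bar x+\sigma x,j_0+\sigma y,j_0+\sigma t)=\sigma^2\tilde f(x,y,t)/s-\sigma\langle\bar v,x\rangle.$$
So we may assume $s=1$, $L<1$, $\bar x=\bar v=0$, $J=[0,1]$ and $C\ge1$. Write $P=P_1$, and let (ii) hold for $\|u\|\le r_0$. Put
$$\gamma=1/L,\qquad q=C(1-L)<1,\qquad M=C/(1-q).$$
Fix $\beta\in(0,1]$ so small that $\nu=1/(1+\beta\gamma)$ satisfies $\nu^2>q$.

If $p^k=(p^k_x,p^k_y,p^k_t)$ is the gradient at $z^k$, the iteration reads
$$x^{k+1}\in P(x^k-p^k_x),\qquad\Phi(y^{k+1})=\Phi(y^k)-p^k_y,\qquad\Phi(t^{k+1})=\Phi(t^k)-p^k_t.\tag{2.5}$$
By the mean value theorem,
$$y^{k+1}=y^k-\alpha_kp_y^k,\qquad t^{k+1}=t^k-\alpha_k'p_t^k,\qquad\alpha_k,\alpha_k'\in[1,\gamma].\tag{2.6}$$
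If $x=\xi+\gamma p$ in $\mathbb R^n$, then $x-p=L\xi+(1-L)x$. Thus, when $\|\xi\|,\|x\|\le r_0$,
$$\|x^+\|\le C\|\xi\|+q\|x\|\quad\text{for all }x^+\in P(x-p).\tag{2.7}$$

Let $Q=\{w=(w_x,w_y,w_t):\|w_x\|\le1,\ w_y,w_t\in[0,1]\}$. A *step* is a triple $(z^k,p^k,\ell_k)$, with $\ell_k$ an affine function, such that
$$w^k:=z^k-\gamma p^k\in Q,\qquad p^k=\nabla\ell_k+(0,0,\beta w_t^k).$$
Steps $i$ and $k$ are *compatible* if
$$\ell_i(w^k)\le\ell_k(w^k)+\tfrac\beta2(w_t^i-w_t^k)^2\tag{2.8}$$
and the same holds with $i$ and $k$ exchanged.

**Lemma 2.8.** For any sequence of pairwise compatible steps there is a convex $f$, with $L$-Lipschitz gradient and quadratic growth at infinity, such that $\nabla f(z^k)=p^k$ for all $k$.

*Proof.* Let
$$h(w)=\delta_Q(w)+\sup_i\big\{\ell_i(w)+\beta w_t^iw_t-\tfrac\beta2(w_t^i)^2\big\}.$$
By (2.8), the supremum at $w^k$ is attained for $i=k$. Hence $h$ is proper, closed and convex, and $p^k\in\partial h(w^k)$. Take its Moreau envelope as in Lemma 2.3(2). It grows quadratically because $Q$ is bounded. ∎

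The next lemma produces a rest point that is about to disappear. Fix $0<r\le r_0/M$, and let $B\subset\mathbb R^n$ be the closed ball of radius $r$ about $0$. For a convex $G:\mathbb R^n\to\mathbb R$, call $(\xi,p)$ a *rest point* of $G$ if $p\in\partial(G+\delta_B)(\xi)$ and the point $x=\xi+\gamma p$ satisfies $\|x\|\le Mr$ and $x\in P(x-p)$. By (2.7), every rest point satisfies
$$\|x\|\le M\|\xi\|,\qquad\|p\|\le2M\|\xi\|.\tag{2.9}$$

**Lemma 2.9.** There are convex functions $G_\theta$, $\theta>0$, continuous and nondecreasing in $\theta$, and a number $\theta_*>0$ such that

1. $G_\theta(0)=0$ and $G_\theta(\xi)\ge\theta\|\xi\|$;
2. for $\theta>\theta_*$, the only rest point of $G_\theta$ is $(0,0)$;
3. $G_{\theta_*}$ has a rest point $(\xi_*,p_*)$ for which $A(\xi):=G_{\theta_*}(\xi_*)+\langle p_*,\xi-\xi_*\rangle$ satisfies $A(0)<0$.

*Proof.* By (i), there is $(x,v)\in\Gamma_1$ with $\|x\|\le r$ and $\langle v,x\rangle<-\gamma\|v\|^2$. Put $\bar p=-v$ and $\bar\xi=x-\gamma\bar p$. Then $c:=\frac12\langle\bar p,\bar\xi\rangle>0$, and consequently $0<\|\bar\xi\|\le\|x\|\le r$. Define
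$$G_\theta(\xi)=\max\big\{\theta(\|\xi\|+\|\xi\|^2),\ \langle\bar p,\xi\rangle-c\big\}.$$
Part 1 is clear. Together with the subgradient inequality, it gives
$$\xi\neq0,\quad p\in\partial(G_\theta+\delta_B)(\xi)\quad\Longrightarrow\quad\|p\|\ge\theta.\tag{2.10}$$

Let $\Theta$ be the set of $\theta$ for which $G_\theta$ has a rest point with $\xi\ne0$. It contains all small $\theta$, since $(\bar\xi,\bar p)$ is then a rest point. By (2.9) and (2.10), any such rest point has $\theta\le2M\|\xi\|\le2Mr$. So $\theta_*=\sup\Theta$ is finite, and part 2 follows from (2.9).

Take $\theta_i\in\Theta$ tending to $\theta_*$. A subsequence of the corresponding rest points converges. Since $\Gamma_1$ is closed and $G_{\theta_i}\to G_{\theta_*}$ uniformly on $B$, the limit $(\xi_*,p_*)$ is a rest point of $G_{\theta_*}$. It has $\|\xi_*\|\ge\theta_*/(2M)>0$. Finally, $A\le G_{\theta_*}$ on $B$, so
$$A(0)=2A(\xi_*/2)-A(\xi_*)\le2G_{\theta_*}(\xi_*/2)-G_{\theta_*}(\xi_*)<0.$$
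The last inequality holds because it holds for each of the two functions in the maximum. ∎

We can now build one stage.

**Lemma 2.10.** For every $\eta\in(0,1]$ there are $x_*,p_*\in\mathbb R^n$, of norm at most $\eta$ and with $x_*\in P(x_*-p_*)$, that have the following property. Let $b\in\{0,1\}$, $y^0\in[0,1]$ and $0<a<t^0\le1$. Then there exist $a'\in(0,a)$ with $a-a'\le\eta$, and an infinite sequence of pairwise compatible steps that starts at $(x_*,y^0,t^0)$ and obeys (2.5), such that

1. $\|x^k\|,\|w_x^k\|,\|p_x^k\|\le\eta$, $\ y^k\in[0,1]$, $\ a'<t^k\le t^0$, and $a'<w_t^k\le\nu t^0+(1-\nu)a$;
2. $|y^k-b|<1/4$ for large $k$;
3. for large $k$, $w_t^k=\nu t^k+(1-\nu)a'$ and $t^k-t^{k+1}\ge\beta\nu(t^k-a')$; moreover $\|x^k\|=o\big((t^k-a')^2\big)$;
4. the function $\ell_k(w)+\beta a'w_t$ is nonnegative at $w^k$, nonpositive on $\{0\}\times[0,1]^2$, and at most $4\eta$ in absolute value on $Q$.

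*Proof.* Apply Lemma 2.9 with $r=\min\{r_0,\eta/2\}/M$, and put $x_*=\xi_*+\gamma p_*$. We treat $b=1$. The case $b=0$ is symmetric, with $w_y$ in place of $1-w_y$ below.

Choose $0<\epsilon\le\min\{\eta,-A(0)/2,L/8\}$. Next choose $\theta>\theta_*$ and $a'\in(0,a)$ such that $a-a'\le\eta$ and
$$G_\theta(\xi_*)-A(\xi_*)+\beta(a-a')<\epsilon/8.\tag{2.11}$$
Define
$$\phi_1(w)=A(w_x)+\epsilon(1-w_y)-\beta aw_t,\qquad\phi_2(w)=G_\theta(w_x)-\beta a'w_t,$$
$$\phi(w)=\max\{\phi_1(w),\phi_2(w)\}+\delta_B(w_x).$$
Let $F$ be the Moreau envelope of $\phi(w)+\frac\beta2w_t^2$. Run (2.5) with $p^k=\nabla F(z^k)$. Select $x^{k+1}=x_*$ whenever $x^k=x_*$ and $p_x^k=p_*$, and select arbitrarily otherwise.

By Lemma 2.3(2), $p^k-(0,0,\beta w_t^k)\in\partial\phi(w^k)$. Let $\ell_k$ be the affine minorant of $\phi$ with this gradient that touches $\phi$ at $w^k$. Then $\ell_i(w^k)\le\phi(w^k)=\ell_k(w^k)$, which gives (2.8).

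The subdifferential formula for a maximum gives $\pi_k\in[0,1]$, with $\pi_k=0$ if $\phi_1(w^k)<\phi_2(w^k)$, such that
$$p_x^k\in\partial\big(\pi_kA+(1-\pi_k)G_\theta+\delta_B\big)(w_x^k),\qquad p_y^k=-\pi_k\epsilon,\qquad p_t^k=\beta(w_t^k-\bar a_k).\tag{2.12}$$
Here $\bar a_k=\pi_ka+(1-\pi_k)a'$. The last equation is equivalent to $w_t^k=\nu t^k+(1-\nu)\bar a_k$.

1. Since $w_x^k\in B$, (2.7) gives $\|x^k\|\le Mr$ by induction. Hence $\|p_x^k\|\le2Mr\le\eta$. By (2.6), $t^{k+1}$ lies between $t^k$ and $w_t^k$, and the bounds on $t^k$ and $w_t^k$ follow by induction.

Likewise $y^k\le y^{k+1}\le w_y^k$, with equalities if $\pi_k=0$. If $\pi_k>0$, then $\phi_1(w^k)\ge\phi_2(w^k)$. This forces $w_y^k\le1$, because $A\le G_\theta$ on $B$ and $w_t^k>0$. So $\{y^k\}$ is nondecreasing in $[0,1]$, and $w^k\in Q$.

2. Suppose $x^k=x_*$ and $y^k\le3/4$. Consider
$$w=\big(\xi_*,\ y^k+\gamma\epsilon,\ \nu t^k+(1-\nu)a\big).$$
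It has $w_y\le7/8$, so $\phi_1(w)>\phi_2(w)$ by (2.11). Hence $p=(p_*,-\epsilon,\beta(w_t-a))$ is a subgradient of $\phi+\frac\beta2w_t^2$ at $w$. Also $w+\gamma p=z^k$, so $p^k=p$. Therefore $x^{k+1}=x_*$ and $y^{k+1}\ge y^k+\epsilon$. After finitely many steps, $y^k>3/4$.

3. By Lemma 2.3(1), (2.5) and (2.6),
$$F(z^{k+1})+g(x^{k+1})\le F(z^k)+g(x^k)-\tfrac{1-L}2\|x^{k+1}-x^k\|^2.$$
Here we dropped the contribution $(L/2-1/\alpha_k)(y^{k+1}-y^k)^2\le0$ and its analogue for $t$. The sequence is bounded, so $x^{k+1}-x^k\to0$. Also $\pi_k\to0$, because $\{y^k\}$ converges.

By (2.5) and (2.12), every cluster point of $(w_x^k,p_x^k)$ is therefore a rest point of $G_\theta$. Lemma 2.9(2) shows that $w_x^k$, $p_x^k$ and $x^k$ tend to $0$.

For large $k$ we now have $\phi_1(w^k)-\phi_2(w^k)\le A(w_x^k)+\epsilon<0$, so $\pi_k=0$. Eventually $\|p_x^k\|<\theta$ as well, and then (2.10) gives $w_x^k=0$. From (2.6) and (2.7),
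$$\|x^{k+1}\|\le q\|x^k\|,\qquad\nu(t^k-a')\le t^{k+1}-a'\le(1-\beta\nu)(t^k-a').$$
Part 3 follows, since $q<\nu^2$.

4. We have $\phi(w)\ge-\beta a'w_t$ everywhere. Equality holds on $\{0\}\times[0,1]^2$, because $A(0)+\epsilon<0$. This gives the two sign conditions. In particular, the affine function $\ell_k(w)+\beta a'w_t$ vanishes somewhere in $Q$. By (2.12), each of its three partial gradients has norm at most $\eta$. So it is bounded on $Q$ by $2\eta+\eta+\eta$. ∎

*Proof of Theorem 2.7.* We join initial segments of the sequences from Lemma 2.10 and number all steps consecutively. Stage $j$ uses $\eta=\eta_j$ and $a=a_{j-1}$, and produces $a'=a_j$. It uses $b=1$ for odd $j$ and $b=0$ for even $j$. Start with $a_0=1/2$, $t^0=1$, $y^0=0$ and any positive $\eta_1\le1/(4\gamma)$.

*Ending stage $j$.* For an index $K$ of this stage, put
$$\tau=t^K-a_j,\qquad\Delta_j=\beta\nu^2\tau,\qquad\eta_{j+1}=\frac{\beta\Delta_j^2}{24\gamma}.$$
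By Lemma 2.10(1)–(3), every sufficiently large $K$ satisfies
$$|y^K-b|<\tfrac14,\qquad\|x^K\|\le\eta_{j+1}\le\eta_j/2,\tag{2.13}$$
$$w_t^i\ge w_t^{K-1}\ge a_j+\nu\tau+\Delta_j\quad\text{for all }i<K\text{ in stage }j.\tag{2.14}$$
For (2.14), note that the numbers $w_t^i$ exceed $a_j$ and eventually decrease to $a_j$, and that $t^{K-1}-t^K\ge\beta\nu\tau$. Fix such a $K=K_j$. Stage $j$ keeps only its steps before $K$.

*The linking step.* Let $x_*,p_*$ be given by Lemma 2.10 for $\eta_{j+1}$. At $z^K$ use
$$p^K=(x^K-x_*+p_*,\ 0,\ \beta\nu\tau),\qquad\ell_K(w)=\langle p_x^K,w_x\rangle-\beta a_jw_t.$$
Then $w_t^K=a_j+\nu\tau$, $\|p_x^K\|\le3\eta_{j+1}$ and $\|w_x^K\|\le4\gamma\eta_{j+1}\le1$. So this triple is a step.

As $x^K-p_x^K=x_*-p_*$, we may take $x^{K+1}=x_*$ in (2.5). By (2.6), $y^{K+1}=y^K$ and $a_j<t^{K+1}\le t^K-\beta\nu\tau$. Stage $j+1$ starts at $z^{K+1}$.

*Compatibility.* For $k>K_j$, Lemma 2.10(1) and the definition of the linking steps give
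$$w_t^k\le\nu t^{K_j+1}+(1-\nu)a_j\le w_t^{K_j}-\Delta_j.\tag{2.15}$$
For $j'>j$ we have $0<a_j-a_{j'}\le2\eta_{j+1}$. With Lemma 2.10(1) and (4), this shows that every $k\ge K_j$ satisfies
$$\|w_x^k\|\le4\gamma\eta_{j+1},\qquad|\ell_k(w)+\beta a_jw_t|\le6\eta_{j+1}\quad(w\in Q).\tag{2.16}$$
Two steps of the same stage are compatible. The remaining pairs $i<k$ fall into two cases.

**Case 1:** $i$ belongs to stage $j$ and $k\ge K_j$. By Lemma 2.10(4), (2.16) and $\|p_x^i\|\le1$,
$$\ell_i(w^k)\le-\beta a_jw_t^k+\|w_x^k\|\le\ell_k(w^k)+(6+4\gamma)\eta_{j+1},$$
$$\ell_k(w^i)\le-\beta a_jw_t^i+6\eta_{j+1}\le\ell_i(w^i)+6\eta_{j+1}.$$

**Case 2:** $i=K_j$. By (2.16), $|\ell_i-\ell_k|\le12\eta_{j+1}$ on $Q$.

In both cases, (2.14) and (2.15) give
$$\tfrac\beta2(w_t^i-w_t^k)^2\ge\tfrac\beta2\Delta_j^2=12\gamma\eta_{j+1}.$$
Since $\gamma>1$, inequality (2.8) holds in both orders.

Lemma 2.8 now supplies $f$. We have $x^k\to0$ because $\eta_j\to0$. By (2.13), each of the inequalities $y^k>3/4$ and $y^k<1/4$ holds infinitely often. Finally, $\|x^k-p_x^k\|\le2\eta_1$ for all $k$, and $\eta_1$ may be arbitrarily small. ∎

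### 2.5 The characterization

**Theorem 2.11.** For $g$ as in Section 2.1, the following are equivalent.

1. $g$ has property (N).
2. For every $m\ge0$, all $L,\mu>0$ and every $f$ satisfying Assumption A, each bounded sequence generated by Algorithm 1 converges to a local minimizer of $H$.
3. For $m=2$, all $L,\mu>0$ and every coercive $f$ satisfying Assumption A, each bounded PG sequence converges.
4. For $m=0$, all $L,\mu>0$ and every $f$ satisfying Assumption A, $\nabla f$ takes only finitely many values on each bounded set of fixed points.

*Proof.* (1 ⇒ 2). By Lemma 2.4(1), Lemma 2.5 and Theorem 2.6, the sequence converges to a fixed point $z^*$. Let $v^*=-\nabla_xf(z^*)$. Convexity gives $f(z)\ge f(z^*)-\langle v^*,x-x^*\rangle$. Lemma 2.4(2) gives $g(x)\ge g(x^*)+\langle v^*,x-x^*\rangle$ near $x^*$. Adding these shows that $z^*$ is a local minimizer.

(2 ⇒ 3) is immediate.

(3 ⇒ 1). If (N) fails, then $\kappa_{s_0}(\bar x,\bar v)>0$ for some $s_0$ and some pair in $\Gamma_{s_0}$. Put $L=3/(4s)$, with $s\le s_0/3$ so small that $L\kappa_{s_0}(\bar x,\bar v)>1$. Then condition (i) of Theorem 2.7 holds. Condition (ii) holds with $C=3$ by Lemma 2.4(3). Theorem 2.7 with $\Phi(y)=y$ contradicts statement 3 for $\mu=1/(4s)$.

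(1 ⇒ 4). Otherwise there are fixed points $x_j$ converging to a fixed point $x^*$ with $\nabla f(x_j)\ne\nabla f(x^*)$. Lemma 2.3(1) then gives $\kappa_s(x^*,-\nabla f(x^*))\ge1/L$, a contradiction.

(4 ⇒ 1). Suppose (N) fails. Choose $s$ and $L$ as above, and normalize. There are pairs $(x_j,-p_j)\in\Gamma_1$ tending to $0$ such that $\xi_j=x_j-p_j/L$ satisfies $c_j:=\frac12\langle p_j,\xi_j\rangle>0$. Pass to a subsequence for which $\langle p_i,\xi_j\rangle<c_i$ and $\langle p_j,\xi_i\rangle<c_i$ whenever $i<j$.

The function $h(\xi)=\sup_i\{\langle p_i,\xi\rangle-c_i\}$ then has $p_j\in\partial h(\xi_j)$. For its Moreau envelope $f$, every $x_j$ is a fixed point. The gradients $\nabla f(x_j)=p_j$ are nonzero and tend to $0$, so they take infinitely many values. ∎

**Remark 2.** The additional variables in statement 3 cannot be removed for general $g$. If $n=1$ and $m=0$, the map $x\mapsto x-sf'(x)$ is strictly increasing and $P_s$ is monotone. Every PG sequence is then monotone, whatever $g$ is. The specific models of Section 4 need no unpenalized variables.

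## 3. Discussions

The convergence theorems of [4, 5, 9] assume the KL property of the objective. Convergence results without it have been obtained for the $\ell_0$ penalty [12, 17], for finite minima of convex functions and finite unions of convex sets [2, 11], and for a modified PG method with piecewise convex separable penalties [16]. All of these give sufficient conditions.

The positive half of our analysis is close to that work. It localizes the inertial Fejér argument of Alvarez and Attouch [3]. Inequality (2.2) is a pointwise form of cohypomonotonicity [10], and pointwise nonexpansiveness of set-valued maps is studied in [13]. To our knowledge, the necessity of property (N) is new. So is the consequence that convergence for all losses forces every limit to be a local minimizer.

On the negative side, descent methods can fail to converge for smooth non-convex objectives [1]. This suggests failure for penalties that are smooth and strongly concave on an open set. It does not address an arbitrary prescribed $g$, which may be discontinuous and may violate (N) only along one sequence. Bolte and Pauwels [8] construct smooth convex functions on which several other methods fail to converge. We borrow from them the general strategy of prescribing data and then interpolating. Lemma 2.8 is a form of the smooth convex interpolation principle of [15].

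Table 1 collects the conclusions proved in Section 4.

| Regularizer | (N) | Bounded PG sequences under Assumption A |
|---|---|---|
| $\ell_0$, group and analysis $\ell_0$, sparsity constraint, capped $\ell_1$ | yes | converge to a local minimizer |
| $\ell_p$ with $0<p<1$, log-sum | no | can fail to converge in $\mathbb R^3$, for all $L,\mu$ |
| MCP, SCAD with concavity $c$ | no | converge if $L<c$; can fail in $\mathbb R^3$ if $L>c$ |
| rank penalty, rank constraint | no | can fail on $4\times4$ matrices, for all $L,\mu$ |

*Table 1. Convergence without the KL property.*

## 4. Applications

### 4.1 Sparse models

**Corollary 4.1.**

1. A minimum of finitely many proper closed convex functions has property (N).
2. A weakly convex $g$ has property (N) if and only if it is convex.

*Proof.* 1. Let $g=\min_ig_i$. The graph of $P_s$ lies in the union of the graphs of the proximal maps of the $g_i$. These maps are nonexpansive, and their graphs are closed. A small neighborhood of $(\bar u,\bar x)$ meets only those graphs that contain this point.

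2. For small $s$, the map $P_s$ is single-valued and continuous, and $\Gamma_s$ is the graph of the limiting subdifferential $\partial g$. Applying (N) along segments shows that $P_s$ is globally nonexpansive. Hence (2.2) holds for all pairs with $\kappa=s/2$. Letting $s\to0$ shows that $\partial g$ is monotone. A proper lower semicontinuous function with monotone subdifferential is convex [14, Theorem 12.17]. The converse is part 1. ∎

Part 1 covers the first row of Table 1, also with a closed convex constraint added. By Remark 1, for losses satisfying Assumption A, the constant weight required in the convergence theorem of [17] can be replaced by arbitrary weights in $[0,\omega]$.

**Corollary 4.2.** Let $g(x)=\sum_{i=1}^n\rho(x_i)$, with $n\ge3$ and $m=0$. Let $\rho$ be proper, lower semicontinuous and bounded below. Suppose finitely many points divide $\mathbb R$ into open intervals on each of which $\rho$ is either $C^2$ or identically $+\infty$.

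1. Bounded PG sequences converge for all $L,\mu$ and all $f$ satisfying Assumption A if and only if $\rho''\ge0$ on each interval where $\rho$ is finite.
2. For $\rho(x)=\lambda|x|^p$ with $0<p<1$, and for $\rho(x)=\lambda\log(1+|x|/\epsilon)$, convergence can fail for every choice of $\lambda,\epsilon,L,\mu>0$.
3. Let $\rho$ be the minimax concave penalty (MCP) or the smoothly clipped absolute deviation (SCAD), with $\rho''=-c$ on its concave quadratic pieces. Let $\mu>0$. If $L<c$, all bounded sequences of Algorithm 1 converge. If $L>c$, a bounded PG sequence can fail to converge.

*Proof.* 1. If $\rho''\ge0$ on every piece, then $\rho$ is a finite minimum of closed convex functions, and so is $g$. Corollary 4.1 and Theorem 2.11 apply.

Otherwise, choose a compact interval $J$ inside a piece with $-c\le\rho''<0$ on $J$. Taylor's formula and the lower bound on $\rho$ give $s_0$ such that $(x,\rho'(x))\in\Gamma_{s_0}$ for all $x\in J$. Here the notation refers to the scalar function $\rho$. For $s<s_0$,
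$$P_s(x+s\rho'(x))=\{x\}\qquad(x\in J).\tag{4.1}$$
At an interior point $\bar x$ of $J$, these pairs give $\kappa_s(\bar x,\rho'(\bar x))\ge1/c$.

Put $L_0=3/(4s)$. For small $s$, conditions (i) and (ii) of Theorem 2.7 hold with $L_0$, and $s(L_0+c)<1$. Extend $\rho|_J$ to a $C^2$ function $\bar\rho$ on $\mathbb R$ with $-c\le\bar\rho''\le0$. Then $\Phi(y)=y+s\bar\rho'(y)$ satisfies $sL_0\le\Phi'\le1$. Let $f_0$ be the loss given by Theorem 2.7, and set
$$f(x_1,x_2,x_3)=f_0(x_1,x_2,x_3)-\bar\rho(x_2)-\bar\rho(x_3).$$
This function is convex, with $(L_0+c)$-Lipschitz gradient. Along the constructed sequence, $y^k-s\,\partial_2f(z^k)=\Phi(y^{k+1})$, and likewise for $t^k$. By (4.1) it is a PG sequence for $f+g$. Any further coordinate is held at $\bar x$ by adding $\frac{L_0}2(x_i-\bar x)^2-\rho'(\bar x)x_i$ to $f$.

2. Fix $s=1/(L+\mu)$, $L_0=L/2$ and $c=L/4$. For large $u$, every $x\in P_s(u)$ satisfies $|x-u|^2\le2s\rho(u)$. Hence $x\ge u/2$ and $x+s\rho'(x)=u$. Since $\rho''<0$ on $(0,\infty)$ and $\rho''(x)\to0$ as $x\to\infty$, the map $P_s$ is single-valued and $1/(1-sc)$-Lipschitz for large $u$. Thus (4.1), (i) and (ii) hold on an interval $J$ far enough to the right. The construction in part 1 applies.

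3. The graph of $\partial\rho$ is a finite union of closed segments and rays. Each is vertical, horizontal or of slope $-c$. A pair close to $(\bar x,\bar v)$ lies on a common piece with it. So (2.2) holds with $\kappa=1/c$ in each coordinate, and therefore for $g$. If $L<c$, Theorem 2.6 applies.

If $L>c$, then $sc<1$. As $\rho+\frac c2x^2$ is convex, $P_s$ is single-valued and $1/(1-sc)$-Lipschitz. Conditions (i) and (ii) hold inside a concave quadratic piece. Apply Theorem 2.7 with $\Phi(y)=y$ and with $J$ in the region where $\rho$ is constant. There $P_s$ is the identity, so the result is a PG sequence for $f+g$ on $\mathbb R^3$. Further coordinates are treated as in part 1. ∎

### 4.2 Low-rank models

The matrix analogue of PIHT uses $g(Z)=\lambda\operatorname{rank}Z$. Its proximal map keeps the singular values above $\sqrt{2\lambda s}$ and removes those below. The convergence theorem for vectors does not extend to it.

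**Corollary 4.3.** For all $\lambda,L,\mu>0$ there is a coercive convex $f$ on $\mathbb R^{4\times4}$, with $L$-Lipschitz gradient, such that PG for $f+\lambda\operatorname{rank}$ generates a bounded sequence without a limit. Each proximal subproblem along this sequence has a unique solution. The same sequence is generated by projected gradient descent for $f$ on $\{\operatorname{rank}Z\le3\}$.

*Proof.* First work with $2\times2$ matrices. Fix $a>\sqrt{2\lambda s}$ and $\bar X=\operatorname{diag}(a,0)$. Near $\bar X$, the map $P_s$ is the metric projection onto the manifold of rank-one matrices. It is smooth there, and its derivative at $\bar X$ is an orthogonal projection. So on a small open ball about $\bar X$ it has a Lipschitz constant $C<1/(1-sL)$. Take this ball so small that none of its matrices has $\sqrt{2\lambda s}$ as a singular value.

Choose $0<b<La$ such that $\operatorname{diag}(a,sb)$ lies in the ball, and put $\bar V=\operatorname{diag}(0,b)$. Then (ii) holds at $(\bar X,\bar V)$. For every rank-one orthogonal projector $\Pi$, the pair $(X,V)=(a\Pi,b(I-\Pi))$ belongs to $\Gamma_s$, and
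$$V-\bar V=-\tfrac ba(X-\bar X).$$
Thus $\kappa_s(\bar X,\bar V)\ge a/b>1/L$, which is (i).

Apply Theorem 2.7 with $\Phi(y)=y$ and $J=[a,a+1]$, keeping the arguments of $P_s$ in the ball. Identify $(X,y,t)$ with the block diagonal matrix $\operatorname{diag}(X,y,t)$. Extend the loss to $\mathbb R^{4\times4}$ by adding $L/2$ times the sum of squares of the remaining entries.

Each gradient step is then block diagonal. It has three singular values above $\sqrt{2\lambda s}$ and one below. Hard thresholding and projection onto $\{\operatorname{rank}Z\le3\}$ therefore have the same unique value, namely $\operatorname{diag}(X^{k+1},y^{k+1},t^{k+1})$. ∎

## 5. Conclusions and perspectives

We have shown that convexity of the loss can replace the KL property for exactly the regularizers with property (N). These include the $\ell_0$ penalty and its piecewise convex relatives. They exclude the rank, the $\ell_p$ penalties with $0<p<1$, and all non-convex weakly convex penalties.

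Several questions remain open. Our losses have Lipschitz gradients, and we have not shown that they can be made $C^\infty$. Our divergent sequences use $\omega_k=0$, so the case of a prescribed positive weight is not settled. We also do not know whether one unpenalized variable suffices in Theorem 2.11, or what happens at $L=c$ in Corollary 4.2.
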